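# Equal Share under a Speed Limit: The Exponent 8/5 and the Role of Reaction Lag

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric zero-sum game with three or more players, a learner secures an *equal share* if her average payoff is non-negative. Ge, Wang, Li and Jin showed that behavior cloning misses this target by an amount linear in the rate at which the opponents' common strategy changes. They also showed that this is optimal when that strategy may jump. We determine how far the guarantee can be improved when the strategy moves by at most $\delta$ per round in $\ell_1$. Against sequences fixed in advance, the minimax shortfall is $\Theta(\delta^{8/5})$. The upper bound is independent of the number of actions, and the lower bound holds in one fixed game with three actions. If the opponents can react to play with a lag of $d$ rounds, the shortfall is $\tilde\Theta(\delta^{3/2}d^{-1/4})$ for $2\le d\le\delta^{-2/5}$. Behavior cloning is minimax optimal only when there is no lag at all.

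## 1 Introduction

With more than two players, equilibrium play does not protect a player from losing. Ge et al. (2025) therefore proposed a different goal for symmetric games: earning an equal share of the total payoff. They study opponents who all use a common *meta-strategy*, as approximately happens when opponents are drawn from a large pool. If the induced payoff function has total variation $V_T$ over $T$ rounds, then copying an opponent's last action falls short of an equal share by at most $(V_T+1)/T$ per round. They also prove a lower bound of order $V_T/T$.

In that lower bound, the whole population switches from one pure action to another in a single round. A large pool usually changes more gradually. If at most a fraction $\delta/2$ of its members revise their strategies in each round, the meta-strategy moves by at most $\delta$ in $\ell_1$. The known upper bound is then $O(\delta)$, but the known lower bound no longer applies. This raises a first question:

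> **How close to an equal share can a learner come when the population moves gradually?**

Speed is only one aspect of adaptivity. Another is the time the population needs to respond to what happens at the table. This raises a second question:

> **How does the answer depend on the population's reaction lag?**

The table gives the long-run minimax shortfall for any fixed number $n\ge3$ of players and at least three actions.

| Lag $d$ | Minimax shortfall |
|---|---|
| $d=0$ | $\Theta(\delta)$ |
| $d=1$ | between $\tilde\Omega(\delta^{3/2})$ and $O(\delta^{4/3})$ |
| $2\le d\le\delta^{-2/5}$ | $\tilde\Theta(\delta^{3/2}d^{-1/4})$ |
| $d\ge\delta^{-2/5}$, including fixed sequences | $\Theta(\delta^{8/5})$ |

Our contributions are as follows.

1. Our main result is the lower bound in the last two rows (Theorem 2). We construct a population that profits from a rare side bet. Its betting rate and the value of the bet are coupled through Lagrange interpolation, so that an observer almost never finds the bet worth making.

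2. We give a matching algorithm (Theorem 1). It takes two actions just played by opponents and holds a short playoff between them on earlier rounds. The bounds agree up to constants whenever $d$ is at least a fixed positive power of $1/\delta$, and up to logarithmic factors for every $d\ge2$.

3. We show that a speed limit alone permits no improvement (Proposition 1). Opponents without lag force a shortfall of order $\delta$ in the majority vote game, even if they never look at the learner's actions.

### 1.1 Related work

**Equal share.** The objective, the learning protocol and the linear bounds are due to Ge et al. (2025). We know of no published improvement on the linear rate. Our upper bounds are consistent with their lower bound, because a speed limit is a stronger assumption than a variation budget.

**Imitation in games.** Duersch et al. (2012, 2014) characterize the two-player games in which simple imitation rules cannot be beaten. The roles of rock-paper-scissors cycles and of telescoping potentials come from their work. With a window of one round, our playoff is a form of the proportional imitation rule of Schlag (1998). Following the better of two experts while losing little to their average is studied by Even-Dar et al. (2008) and Kapralov and Panigrahy (2011).

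**Learning under drift.** Per-round bounds on drift go back to Bartlett (1992). When the benchmark is the best current decision or the current distribution, the usual minimax rate is $\delta^{1/3}$ (Barve and Long, 1997; Besbes et al., 2015; Mazzetto and Upfal, 2023). Those lower bounds show that the learner forgoes some gain. Here we must show that she actually loses.

**Hiding information.** Using feedback to keep an observer's conditional expectation at zero is a known idea from insider trading (Kyle, 1985). See also Prokaj et al. (2011) and Anderson and Smith (2013). Moment matching is a standard tool for statistical lower bounds (Lepski et al., 1999; Wu and Yang, 2019). Our construction combines the two ideas and extrapolates to a point that moves with time.

## 2 Preliminaries

**Notation.** We write $\Delta(\mathcal A)$ for the distributions on a finite set $\mathcal A$, and $v_+=\max(v,0)$. The letters $c,C$ denote positive absolute constants, and $c_n,C_n$ denote constants that depend only on $n$. Their values may change between occurrences. The notations $\tilde\Theta$ and $\tilde\Omega$ hide powers of $\log(1/\delta)$.

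### 2.1 Symmetric games and equal share

We consider symmetric zero-sum games with $n\ge3$ players, a common action set $\mathcal A$ of size $A$, and payoffs $U_i\in[-1,1]$. The learner is player 1 and knows the game. In round $t$ she plays $x^t\in\Delta(\mathcal A)$, while the opponents draw $a^t_{-1}=(a^t_2,\dots,a^t_n)$ independently from a meta-strategy $y^t$. She then observes $a^t_{-1}$. Let

$$u^t(a)=U_1\big(a,(y^t)^{\otimes n-1}\big),\qquad u_{\rm avg}(T)=\frac1T\sum_{t=1}^T\langle x^t,u^t\rangle .$$

Symmetry and the zero-sum property give $\langle y^t,u^t\rangle=0$. The learner's *shortfall* is $-\mathbb E[u_{\rm avg}(T)]$.

**Games from matrices.** All our examples have the following form. For $W:\mathcal A^2\to[-1,1]$, set

$$U_i(a_1,\dots,a_n)=\frac{1}{2(n-1)}\sum_{j\ne i}W(a_i,a_j)-\frac{1}{2(n-1)(n-2)}\sum_{\substack{j,k\ne i\\ j\ne k}}W(a_j,a_k).$$

This game is symmetric and zero-sum, and

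$$\langle x,u^t\rangle=\tfrac12\,(x-y^t)^\top W y^t. \tag{1}$$

### 2.2 Speed and lag

The opponents may share a private random seed. Let $\mathcal F_s$ be generated by this seed and all players' actions in rounds up to $s$. For $s\le0$ it is generated by the seed alone.

- The opponents have **speed** $\delta$ if $\|y^{t+1}-y^t\|_1\le\delta$ always holds.
- They have **lag** $d\in\{0,1,\dots,\infty\}$ if $y^t$ is $\mathcal F_{t-d-1}$-measurable, so that it cannot depend on the latest $d$ rounds.

Lag $\infty$ means that the sequence is chosen before play begins, as in the formal setting of Ge et al. Throughout we put $\nu=n\delta$. Speed $\delta$ implies $\|u^{t+1}-u^t\|_\infty\le\nu$, and hence $V_T\le\nu T$.

The *minimax shortfall* is

$$\mathrm{Short}(\delta,d)=\sup_{\text{games}}\ \limsup_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\text{opponents}}\ -\mathbb E[u_{\rm avg}(T)],$$

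where the games have $n$ players and $A$ actions, and the opponents have speed $\delta$ and lag $d$.

## 3 Insufficiency of Behavior Cloning and of a Speed Limit Alone

Improving on the linear rate requires both a new algorithm and a positive lag.

**Insufficiency of behavior cloning.** Behavior cloning plays $a_2^{t-1}$ in round $t$. Let $W$ be the rock-paper-scissors matrix, and let $y^t$ travel at speed of order $\delta$ around a fixed circle centered at the uniform distribution. By (1), cloning earns $\frac12(y^{t-1})^\top Wy^t$ in expectation. This is a constant multiple of the signed area swept out in one step. In one of the two directions of travel, cloning therefore loses order $\delta$ in every round.

**Insufficiency of a speed limit.** Without lag, every algorithm can be made to lose this much.

**Example 1 (Majority vote).** Let $\mathcal A=\{-1,1\}$ and $W(a,b)=ab$. For $n=3$ this is the majority vote game used by Ge et al.

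**Proposition 1.** *Let $\delta\le1/4$ and $T\ge1/\delta$. In the majority vote game there are opponents with speed $\delta$ and lag $0$ against whom every algorithm has*

$$\mathbb E[u_{\rm avg}(T)]\le-c\,\delta/n^2 .$$

*Conversely, in every game and for every lag, behavior cloning has $\mathbb E[u_{\rm avg}(T)]\ge-\nu-1/T$.*

## 4 Provably Optimal Algorithms

### 4.1 Opponents with positive lag

For a window length $m\ge1$ and $\xi\in\{-1,1\}^m$, define

$$\Phi(\xi)=\frac{\xi_1}{2}+\kappa\sum_{k=1}^m\frac{\operatorname{sgn}(\xi_1+\dots+\xi_k)}{\mu_k},\qquad \kappa=\frac{1}{8m^{3/2}}. \tag{2}$$

Here $\operatorname{sgn}(0)=0$, and $k\mu_k$ is the expected absolute value of a sum of $k$ independent uniform signs. Hölder's inequality with the second and fourth moments gives $\mu_k\ge1/\sqrt{3k}$. Hence $|\Phi|\le1/2+\sqrt3/8<1$.

**Algorithm 1 (Playoff cloning).** Play arbitrarily in round 1, and play $a_2^{t-1}$ in rounds $t=2,\dots,m+1$. In each later round $t$:

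1. Take the candidates $a=a_2^{t-1}$ and $b=a_3^{t-1}$.
2. For $j=1,\dots,m$, independently draw $\xi_j\in\{-1,1\}$ with mean $\frac12\big(U_1(a,a_{-1}^{t-1-j})-U_1(b,a_{-1}^{t-1-j})\big)$.
3. Play $a$ with probability $(1+\Phi(\xi))/2$, and otherwise play $b$.

Each round uses $2m$ payoff evaluations, whatever the number of actions.

**Theorem 1.** *In any game, against opponents with speed $\delta$ and lag $d$, playoff cloning with window $1\le m\le\min(d-1,\nu^{-2/5})$ satisfies*

$$\mathbb E[u_{\rm avg}(T)]\ge-C\big(\nu^{3/2}m^{-1/4}+1/T\big).$$

The learner need not know $\delta$ or $d$. Each window's recommendation depends only on the opponents' actions, so its guarantee holds whether or not she follows it. Running Hedge over the windows $1,\dots,T$ therefore attains the best of these bounds, up to an additional $O(\sqrt{\log T/T})$.

Theorem 1 requires $d\ge2$, but one round of lag already suffices to beat the linear rate.

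**Proposition 2.** *Let $\nu\le1$. In any game, against opponents with speed $\delta$ and lag $1$, Algorithm 1 with $m=1$ and with $\Phi(\xi)=\nu^{1/3}\xi_1$ in place of (2) satisfies $\mathbb E[u_{\rm avg}(T)]\ge-C(\nu^{4/3}+1/T)$.*

### 4.2 Matching lower bounds

**Example 2 (Side bet).** Let $\mathcal A=\{-1,0,1\}$ and $W(a,b)=\mathbf 1\{a=0\}\,b$. The actions $\pm1$ are votes, and action $0$ is a bet that the other players' votes are positive. Write $\lambda=y^t(0)$ for the betting rate and $f=y^t(1)-y^t(-1)$ for the value of the bet. By (1),

$$\langle x,u^t\rangle=\tfrac12\big(x(0)-\lambda\big)f. \tag{3}$$

**Theorem 2.** *For every $n\ge3$ there are $\delta_n,c_n>0$ with the following property. Let $\delta\le\delta_n$, $2\le d\le\infty$ and $T\ge1/\delta$, and put*

$$D=\min(d,\delta^{-2/5}),\qquad \Lambda=\frac{\ln(1/\delta)}{\ln D}.$$

*In the side bet game there are opponents with speed $\delta$ and lag $d$ against whom every algorithm has*

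$$\mathbb E[u_{\rm avg}(T)]\le-c_n\,\Lambda^{-10}\,\delta^{3/2}D^{-1/4}.$$

The lower bound extends to $A>3$ by duplicating an action. Taking the largest admissible window in Theorem 1 gives the following.

**Corollary 1.** *For $n\ge3$, $A\ge3$, $d\ge2$ and all $\delta$ sufficiently small in terms of $n$,*

$$c_n\Lambda^{-10}\,\delta^{3/2}D^{-1/4}\le \mathrm{Short}(\delta,d)\le C_n\,\delta^{3/2}D^{-1/4}.$$

*If $d\ge\delta^{-2/5}$, then $\Lambda=5/2$ and $\mathrm{Short}(\delta,d)=\Theta(\delta^{8/5})$.*

Opponents with lag 2 also have lag 1, which gives the lower bound for $d=1$ in the table.

**Where the exponent comes from.** The following heuristic guides both proofs. Suppose the bet is made with probability about $\epsilon$ and has a hidden value of size about $\epsilon$. Both can be renewed every $N\approx\epsilon/\delta$ rounds. A learner who copies a bet is one round late and can lose $\delta$ on it, for a shortfall of $\epsilon\delta$.

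The opponents can cancel the evidence in all but the last $\min(d,N)$ rounds of votes. The remaining votes move the learner's estimate of the bet's value by about $\epsilon^2\sqrt{\min(d,N)}$, which is of little use when it is below $\delta$. Equating the two gives $\epsilon=\delta^{1/2}d^{-1/4}$ for short lags and $\epsilon=\delta^{3/5}$ for long ones. The main work in Theorem 2 is to prevent the learner from profiting from the *timing* of the bets she sees.

**Three actions are needed.** Suppose $A=2$ and $d\ge1$. Let $p_t$ be the probability of the first action, and let $G(p_t)$ be its payoff advantage over the second. Cloning earns $\mathbb E\sum_t(p_{t-1}-p_t)G(p_t)$ from round 2 on. This is a Riemann sum for $-\int_{p_1}^{p_T}G$ with error $O(n\delta^2T)$, so Theorem 2 fails for every two-action game.

## 5 Conclusion

Against a gradually moving population, the linear shortfall of behavior cloning can be reduced to order $\delta^{8/5}$ and no further. How much of this improvement is available depends on the population's lag. We have not determined the exponent at lag exactly one, the logarithmic factors at subpolynomial lags, or the optimal dependence on the number of players.

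## A Proofs for Section 3

### A.1 Blocks

Both lower bounds cut time into blocks of $N\le T$ rounds. In each block the opponents use a fresh secret $\theta$, and they ignore both the learner and all earlier blocks. We number the rounds of a block $t=1,\dots,N$ and put

$$\tau_t=t/N,\qquad w_t=\tau_t(1-\tau_t)\le1/4 .$$

When $w_t=0$, the meta-strategy will be uniform on $\{-1,1\}$, and every action then has expected payoff zero. Consecutive blocks therefore join without a jump. The opponents also use this meta-strategy in the rounds left after the last full block, which are at most half of all rounds.

To analyze a block, we condition on the earlier blocks and on the learner's random coins. Then $x^t$ is a function of the list $\omega$ of opponents' actions in rounds $1,\dots,t-1$ of the block.

### A.2 Proof of Proposition 1

Let $N=\lceil\delta^{-1/2}\rceil$ and $\epsilon=1/(10nN)$. For both values $\theta\in\{-1,1\}$, define the following functions of the history recursively:

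$$f_{\theta,t}=\frac{\epsilon w_t\theta}{L_{\theta,t-1}},\qquad L_{\theta,t}=\prod_{s\le t}\prod_{j=2}^n\big(1+f_{\theta,s}a_j^s\big).$$

The opponents draw $\theta$ uniformly and play $y^t(\pm1)=(1\pm f_{\theta,t})/2$.

By induction, $|f_{\theta,t}|\le\epsilon/2$ and $L_{\theta,t}\in[1/2,2]$. In one round $L$ changes by at most $2n\epsilon$, so $1/L$ changes by at most $8n\epsilon$. The speed is therefore at most $2\epsilon/N+2n\epsilon^2\le N^{-2}\le\delta$.

Given $\theta$, the history $\omega$ has probability $2^{-(n-1)(t-1)}L_{\theta,t-1}(\omega)$. Since $\sum_\theta L_{\theta,t-1}f_{\theta,t}=0$, we have $\mathbb E[f_{\theta,t}\mid\omega]=0$. By (1), $u^t(a)=\frac12(af_{\theta,t}-f_{\theta,t}^2)$. Every algorithm thus earns

$$-\tfrac12\,\mathbb E f_{\theta,t}^2\le-\epsilon^2w_t^2/8$$

in round $t$. The block average of $w_t^2$ is $(1-N^{-4})/30\ge1/32$, and $\epsilon^2\ge c\delta/n^2$. This proves the lower bound.

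The converse is the argument of Ge et al. For $t\ge2$ we have $u^t(a_2^{t-1})\ge u^{t-1}(a_2^{t-1})-\nu$, and $\mathbb E\,u^{t-1}(a_2^{t-1})=0$. ∎

## B Proofs for Section 4

Section B.1 proves the upper bounds, and Section B.2 proves Theorem 2.

### B.1 Guarantees for playoff cloning

For a pair of actions $(a,b)$, write

$$g_t=\tfrac12\big(u^t(a)-u^t(b)\big),\qquad \mathbf g_t=(g_{t-2},\dots,g_{t-m-1}).$$

Note that $|g_{t+1}-g_t|\le\nu$. Let $\mathsf E_t$ denote the average over independent $a,b\sim y^{t-1}$, with $y^0=y^1$. For $v\in[-1,1]^m$, let $F(v)=\mathbb E\,\Phi(\xi)$, where the $\xi_j$ are independent signs with means $v_j$.

The first lemma says that cloning loses little unless the population puts mass on actions whose payoffs are far from zero.

**Lemma 1.** *For every sequence of speed $\delta$, every $t_0\ge2$ and every $H\ge\nu$,*

$$\sum_{t=t_0}^T\langle y^{t-1},u^t\rangle\ge-2-\delta HT-\nu\sum_{t=t_0}^Ty^{t-1}\big(\{a:|u^t(a)|>H-\nu\}\big).$$

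*Proof.* Let $\phi(v)=\operatorname{sgn}(v)(|v|-H)_+$ and $\Psi_t=\langle y^t,\phi(u^t)\rangle\in[-1,1]$. Since $\langle y^t,u^t\rangle=0$ and $|v-\phi(v)|\le H$,

$$\begin{aligned}\langle y^{t-1},u^t\rangle&\ge-\delta H+\langle y^{t-1}-y^t,\phi(u^t)\rangle\\&=-\delta H+\Psi_{t-1}-\Psi_t+\langle y^{t-1},\phi(u^t)-\phi(u^{t-1})\rangle .\end{aligned}$$

The function $\phi(u^t)-\phi(u^{t-1})$ is bounded by $\nu$ and vanishes where $|u^t|\le H-\nu$. Summing over $t$ proves the lemma. ∎

#### B.1.1 Proof of Theorem 1

We may assume $\nu\le2^{-9}$. Otherwise $\nu^{3/2}m^{-1/4}\ge\nu^{8/5}\ge c$, and the claim is trivial. Put $h=2\nu^{1/2}m^{-1/4}\le1$. From $m\le\nu^{-2/5}$ we obtain

$$\sqrt m\,h^2=4\nu,\qquad 2m\nu\le h,\qquad mh\le2,\qquad mh^2\le1/32. \tag{4}$$

The next lemma says that the playoff gains in the situation where cloning may lose.

**Lemma 2.** *For every sequence of speed $\delta$,*

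$$\sum_{t=m+2}^T\mathsf E_t\big[g_tF(\mathbf g_t)\big]\ge\frac{\nu}{16h}\sum_{t=m+2}^T\big\langle y^{t-1},(|u^t|-5h)_+\big\rangle-C(\nu hT+1).$$

Fix $t\ge m+2$ and condition on $\mathcal F_{t-m-2}$. Because $d\ge m+1$, this determines $y^{t-m-1},\dots,y^t$. The opponents' actions in rounds $t-m-1,\dots,t-1$ are therefore conditionally independent, each drawn from its round's meta-strategy. The learner's conditional expected payoff in round $t$ is

$$\langle y^{t-1},u^t\rangle+\mathsf E_t\big[g_tF(\mathbf g_t)\big].$$

Apply Lemma 1 with $H=22h$ and Lemma 2 to the realized sequence. If $|u^t(a)|>H-\nu$, then $|u^t(a)|-5h\ge16h$. The positive term in Lemma 2 thus covers the last term in Lemma 1. The total expected payoff from round $m+2$ on is at least $-C(\nu hT+1)$. The first $m+1$ rounds cost at most $1+m\nu\le2$ in expectation. Dividing by $T$ proves the theorem. ∎

*Proof of Lemma 2.*

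**Step 1: the response function.** The function $\Phi$ is odd and nondecreasing in each coordinate, and so is $F$. We have $F(v)=\sum_{J\subseteq[m]}\hat\Phi(J)\prod_{j\in J}v_j$, where the Fourier coefficients vanish for even $|J|$ and satisfy $\sum_J\hat\Phi(J)^2\le1$. For $j\le k$, the coefficient of $\xi_j$ in $\operatorname{sgn}(\xi_1+\dots+\xi_k)$ is $\mu_k$. Hence

$$\alpha_j:=\hat\Phi(\{j\})=\tfrac12\mathbf 1\{j=1\}+\kappa(m+1-j).$$

By Cauchy–Schwarz, whenever $\|v\|_2\le1$,

$$\Big|F(v)-\sum_j\alpha_jv_j\Big|\le\Big(\sum_{k\ge3}\|v\|_2^{2k}/k!\Big)^{1/2}\le\|v\|_2^3. \tag{5}$$

Since $\sum_j\alpha_j\ge\sqrt m/16$, (4) and (5) give

$$F(h,\dots,h)\ge\sqrt m\,h\Big(\frac1{16}-mh^2\Big)\ge\frac{\sqrt m\,h}{32}=\frac{\nu}{8h}.$$

**Step 2: clipping.** Let $z_t$ be $g_t$ clipped to $[-2h,2h]$, and let $\mathbf z_t=(z_{t-2},\dots,z_{t-m-1})$. We claim that

$$g_tF(\mathbf g_t)\ge z_tF(\mathbf z_t)+\frac{\nu}{8h}\,(|g_t|-2h)_+ . \tag{6}$$

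Every entry of $\mathbf g_t$ lies within $(m+1)\nu\le h$ of $g_t$. If $|g_t|\le h$, nothing is clipped and (6) is an equality. If $g_t>h$, then $\mathbf g_t\ge\mathbf z_t\ge0$, so $F(\mathbf g_t)\ge F(\mathbf z_t)\ge0$. If moreover $g_t>2h$, then $F(\mathbf g_t)\ge F(h,\dots,h)$. Writing $g_t=z_t+(g_t-2h)_+$ gives (6). The case $g_t<-h$ is symmetric.

Jensen's inequality over $b$, together with $|\langle y^{t-1},u^t\rangle|\le\delta\le h$, gives

$$\mathsf E_t(|g_t|-2h)_+\ge\tfrac12\big\langle y^{t-1},(|u^t|-5h)_+\big\rangle .$$

It remains to show that $\sum_t\mathsf E_t[z_tF(\mathbf z_t)]\ge-C(\nu hT+1)$.

**Step 3: positivity of the Fejér kernel.** Put $M=m+2$. By (4) and (5), replacing $F$ by its linear part changes $z_tF(\mathbf z_t)$ by at most $16m^{3/2}h^4\le C\nu h$. The resulting expression is

$$\tfrac12z_tz_{t-2}+\kappa\sum_{k=2}^{M-1}(M-k)z_tz_{t-k}.$$

Both $z_tz_{t-1}$ and $z_tz_{t-2}$ lie within $4\nu h$ of $z_t^2$, and $\kappa(M/2+M-1)\le1/2$. Therefore

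$$\begin{aligned}z_tF(\mathbf z_t)&\ge\frac\kappa2\Big(Mz_t^2+2\sum_{k=1}^{M-1}(M-k)z_tz_{t-k}\Big)-C\nu h\\&=\frac\kappa2\sum_{i,j=0}^{M-1}z_tz_{t-|i-j|}-C\nu h .\end{aligned} \tag{7}$$

Let $r(t,k)=\mathsf E_t[z_tz_{t-k}]$, so that $|r|\le4h^2$. The law of $(a,b)$ changes by at most $2\delta$ per round in $\ell_1$. Hence

$$0\le\mathsf E_t\Big(\sum_{i=0}^{M-1}z_{t-i}\Big)^2\le\sum_{i,j=0}^{M-1}r\big(t-\min(i,j),|i-j|\big)+8M^3h^2\delta .$$

Sum this over $t=M,\dots,T$. For each pair $(i,j)$, removing the shift by $\min(i,j)$ changes the sum over $t$ by at most $8Mh^2$. It follows that

$$\sum_{t=M}^T\sum_{i,j=0}^{M-1}r(t,|i-j|)\ge-8M^3h^2(\delta T+1).$$

By (4), $\kappa M^3h^2\le Cm\nu\le Ch$. Substituting in (7) completes the proof. ∎

#### B.1.2 Proof of Proposition 2

For $t\ge3$, let $\hat g=\frac12\big(U_1(a,a_{-1}^{t-2})-U_1(b,a_{-1}^{t-2})\big)$. Given $\mathcal F_{t-2}$, which determines $y^{t-1}$ and $y^t$, the learner's expected payoff is

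$$\langle y^{t-1},u^t\rangle+\nu^{1/3}\,\mathsf E_t[g_t\hat g].$$

The speed limit gives $\mathsf E_t[g_t\hat g]\ge\mathsf E_{t-1}[g_{t-2}\hat g]-C\nu$. The conditional expectation of $\mathsf E_{t-1}[g_{t-2}\hat g]$ given $\mathcal F_{t-3}$ is

$$\mathsf E_{t-1}[g_{t-2}^2]=\tfrac12\langle y^{t-2},(u^{t-2})^2\rangle\ge\tfrac12\langle y^{t-1},(u^t)^2\rangle-C\nu .$$

Now apply Lemma 1 with $H=3\nu^{1/3}$. Since $H-\nu\ge2\nu^{1/3}$, its last term costs at most $\frac14\nu^{1/3}\sum_t\langle y^{t-1},(u^t)^2\rangle$, which the gain above covers. The total expected payoff is at least $-C(1+\nu^{4/3}T)$. ∎

### B.2 Matching lower bounds

#### B.2.1 The construction

**Parameters.** We choose $\eta>0$ small in terms of $n$, and then $\delta_n$ small in terms of $n$ and $\eta$. The constants $C$ and $C_n$ below do not depend on $\eta$. Set

$$K=\lceil4\Lambda\rceil,\qquad B=K^2+1,\qquad N=\big\lfloor\eta K^{-5/2}\delta^{-1/2}D^{-1/4}\big\rfloor,$$

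$$\epsilon=\eta N\delta,\qquad \gamma=\sqrt D\,\epsilon,\qquad q=nN\epsilon .$$

Since $2\le D\le\delta^{-2/5}$, we have $K\le5\Lambda\le C\ln(1/\delta)$. The following facts hold uniformly in $d$.

- **(P1)** We have $\delta^{-1/3}\le N\le\delta^{-1/2}$. Also $\min(d,N)\le D$: either $D=d$, or $D=\delta^{-2/5}=\delta^{-1/2}D^{-1/4}\ge N$.
- **(P2)** We have $N\gamma\le\eta^3K^{-5}$. Hence $\gamma\le\delta^{1/3}$ and $q\le n\eta^3K^{-5}D^{-1/2}\le1/10$.
- **(P3)** We have $q^K\le D^{-K/2}\le\delta^2$. Also $qB(1+\ln N)\le1$, because $1+\ln N\le1+\Lambda\ln D\le2K\sqrt D$.
- **(P4)** We have $\epsilon\gamma/B\ge\eta^4K^{-7}\delta/8$ and $\epsilon^2\gamma/B\ge\eta^6K^{-10}\delta^{3/2}D^{-1/4}/16$.

**Interpolation nodes.** Let $\Theta\subset[1,B]$ be a set of $K$ points that maximizes the product of their pairwise distances (Fekete points). Let $(\ell_\theta)_{\theta\in\Theta}$ be the Lagrange basis on these nodes, so that

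$$\sum_{\theta\in\Theta}\ell_\theta(\tau)\,p(\theta)=p(\tau)\quad\text{for every polynomial }p\text{ of degree less than }K. \tag{8}$$

Maximality gives $|\ell_\theta|\le1$ on $[1,B]$. Markov's inequality states that a polynomial of degree at most $K$ on an interval of length $l$ satisfies $\|p'\|_\infty\le(2K^2/l)\|p\|_\infty$ (Borwein and Erdélyi, 1995). Here $l=K^2$, so $|\ell_\theta^{(r)}(1)|\le2^r$ for all $r$. Taylor expansion at $1$ yields

$$|\ell_\theta|\le8\quad\text{and}\quad|\ell_\theta'|\le16\qquad\text{on }[0,1]. \tag{9}$$

**The opponents.** Use the blocks of Section A.1. For every $\theta\in\Theta$, define

$$\lambda_{\theta,t}=\epsilon w_t\,\frac{\theta-\tau_t}{B},\qquad f_{\theta,t}=\epsilon w_t\,\frac{\gamma-\ell_\theta(\tau_t)}{L_{\theta,t-d-1}},\qquad L_{\theta,t}=\prod_{s\le t}\prod_{j=2}^n\Big(1+\frac{f_{\theta,s}\,a_j^s}{1-\lambda_{\theta,s}}\Big),$$

where $L_{\theta,t}=1$ for $t\le0$, including $t=-\infty$. The opponents draw $\theta$ uniformly from $\Theta$ and play

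$$y^t(0)=\lambda_{\theta,t},\qquad y^t(\pm1)=\tfrac12\big(1-\lambda_{\theta,t}\pm f_{\theta,t}\big).$$

They have lag $d$. If $d\ge N$, the denominator of $f_{\theta,t}$ is always 1, and the sequence is fixed in advance.

We have $0\le\lambda_{\theta,t}\le\epsilon w_t$. By (9) and induction, every factor of $L$ lies in $[1-5\epsilon,1+5\epsilon]$. Any product of such factors from one block lies in $[1-5q,e^{5q}]\subset[1/2,2]$. In particular, $y^t$ is a distribution.

In one round, $1/L$ changes by at most $Cn\epsilon\le C/N$. Using (9) again, $\lambda$ and $f$ each change by at most $C\epsilon/N=C\eta\delta$. For small $\eta$, the opponents therefore have speed $\delta$.

**The law of the history.** Fix a round $t$ of the block, and write $\tau=\tau_t$. Let $I$ index the $(n-1)(t-1)$ entries of $\omega$, and let $s(i)$ be the round of entry $i$. Let $S\subseteq I$ be the set of entries that are bets. Then

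$$\Pr(\omega\mid\theta)=P_\theta(S)\,2^{-|I\setminus S|}\,L_{\theta,t-1}(\omega),\qquad P_\theta(S)=\prod_{i\in S}\lambda_{\theta,s(i)}\prod_{i\in I\setminus S}\big(1-\lambda_{\theta,s(i)}\big). \tag{10}$$

#### B.2.2 Proof of Theorem 2

By (3), we must compare the opponents' winnings from the bet with the learner's.

Formula (10), applied to histories of any length, shows that $\mathbb E[1/L_{\theta,s}\mid\theta]=1$ for every $s$. By (8), $\sum_\theta\ell_\theta(\tau)(\theta-\tau)=0$. Since $\theta-\tau\ge1-\tau\ge w_t$, the opponents' winnings satisfy

$$\mathbb E[\lambda_{\theta,t}f_{\theta,t}]=\frac{\epsilon^2w_t^2}{KB}\sum_\theta(\theta-\tau)\big(\gamma-\ell_\theta(\tau)\big)\ge\frac{\epsilon^2\gamma}{B}\,w_t^3. \tag{11}$$

The next lemma bounds the learner's winnings.

**Lemma 3.** *For every algorithm and every round $t$ of the block,*

$$\mathbb E\big[x^t(0)f_{\theta,t}\big]\le\frac1{400}\cdot\frac{\epsilon^2\gamma}{B}.$$

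The block average of $w_t^3$ tends to $\int_0^1\tau^3(1-\tau)^3\,d\tau=1/140$ as $N\to\infty$. By (P1), it is at least $1/200$ for small $\delta$. Combining (3), (11) and Lemma 3, the learner's expected average payoff in every full block is at most $-\epsilon^2\gamma/(800B)$. Full blocks cover at least half of the rounds, and the other rounds have expected payoff zero. The theorem follows from (P4) and $K\le5\Lambda$. ∎

*Proof of Lemma 3.* Let $\Gamma_\theta=L_{\theta,t-1}/L_{\theta,t-d-1}$. This is the likelihood ratio of the recent votes, to which the opponents have not yet reacted. By (10) and $0\le x^t(0)\le1$,

$$\mathbb E\big[x^t(0)f_{\theta,t}\big]\le\frac\epsilon K\sum_\omega2^{-|I\setminus S|}\Big(\sum_\theta\big(\gamma-\ell_\theta(\tau)\big)P_\theta(S)\,\Gamma_\theta(\omega)\Big)_+ . \tag{12}$$

**Step 1: extrapolating the law of the bets.** The formulas for $\lambda_{v,s}$ and $P_v(S)$ make sense for every real $v\in[\tau,B]$. The value $v=\tau$ describes a fictitious population whose betting rate reaches zero exactly in the current round. We show that

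$$\sum_\theta\ell_\theta(\tau)P_\theta(S)=P_\tau(S)+\rho(S),\qquad\sum_S|\rho(S)|\le9Kq^K. \tag{13}$$

Expand

$$P_v(S)=\sum_{S\subseteq J\subseteq I}(-1)^{|J\setminus S|}\prod_{i\in J}\lambda_{v,s(i)}.$$

The terms with $|J|<K$ are polynomials in $v$ of degree less than $K$, so (8) reproduces them exactly. Since $0\le\lambda_{v,s}\le\epsilon/4$ and $|I|\le nN$, the absolute values of the other terms, summed over all $S$, total at most

$$\sum_{r\ge K}\binom{|I|}{r}2^r(\epsilon/4)^r\le\sum_{r\ge K}(q/2)^r\le q^K .$$

Apply this at $v=\tau$ and at each node, and use (9). This proves (13).

**Step 2: a reference law.** Under the law $Q$, let the entries of $\omega$ be independent. Entry $i$ is a bet with probability $\epsilon w_{s(i)}$, and otherwise it is a uniform sign. Write $Q(S)$ for the probability that the set of bets equals $S$. Let $k_i=t-s(i)\ge1$ be the age of entry $i$, and put

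$$R=\prod_{i\in S}\frac{k_i}{BN}\in(0,1].$$

We have $\lambda_{\tau,s(i)}=\epsilon w_{s(i)}k_i/(BN)$ and $\prod_{i\in I}(1-\epsilon w_{s(i)})\ge1/2$. Comparing factors gives

$$P_\tau(S)\ge Q(S)\,R,\qquad P_\theta(S)\le2Q(S)\quad(\theta\in\Theta).$$

Write $\Gamma_\theta=1+(\Gamma_\theta-1)$ in (12), and use (13) and $|\gamma-\ell_\theta(\tau)|\le9$. The inner sum in (12) is at most $Q(S)(Z-R)+|\rho(S)|$, where

$$Z=2K\gamma+18\sum_\theta|\Gamma_\theta-1|.$$

Consequently,

$$\mathbb E\big[x^t(0)f_{\theta,t}\big]\le\frac\epsilon K\,\mathbb E_Q(Z-R)_++9\epsilon q^K. \tag{14}$$

**Step 3: $Z$ is small.** Under $Q$ and given $S$, the votes are independent uniform signs. Each $f_{\theta,s}$ depends only on earlier rounds, so the partial products of $\Gamma_\theta$ form a martingale started at 1. By (P1) it has at most $nD$ increments, each of size at most $10\epsilon$. Azuma's inequality gives

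$$\mathbb E_Q\big[(\Gamma_\theta-1)^4\mid S\big]^{1/4}\le C\sqrt{nD}\,\epsilon=C\sqrt n\,\gamma .$$

Thus $\mathbb E_Q[Z^4\mid S]\le\sigma^4$, where $\sigma=C_nK\gamma<1$. Since $(Z-R)_+\le\min(Z,Z^4/R^3)$,

$$\mathbb E_Q\big[(Z-R)_+\mid S\big]\le\min\Big(\sigma,\frac{\sigma^4}{R^3}\Big)=\sigma^4+\int_\sigma^1\frac{3\sigma^4}{r^4}\,\mathbf 1\{R\le r\}\,dr. \tag{15}$$

**Step 4: $R$ is rarely small.** There are fewer than $n$ entries of each age. By independence and (P3),

$$\mathbb E_Q[1/R]\le\prod_{i\in I}\Big(1+\frac{\epsilon BN}{k_i}\Big)\le\exp\big(qB(1+\ln N)\big)\le e .$$

Let $R_{-i}\ge R$ be the product defining $R$ with entry $i$ left out. It is independent of the event $i\in S$. If $R\le r<1$, then $S$ is nonempty. Therefore

$$\begin{aligned}Q(R\le r)&\le\sum_{i\in I}Q(i\in S)\,Q\Big(R_{-i}\le\frac{rBN}{k_i}\Big)\\&\le n\epsilon\sum_{k\ge1}Q\Big(k\le\frac{rBN}{R}\Big)\le n\epsilon\,rBN\,\mathbb E_Q[1/R]\le e\,qB\,r .\end{aligned}$$

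Averaging (15) now gives $\mathbb E_Q(Z-R)_+\le\sigma^4+5qB\sigma^2$.

**Step 5: collecting terms.** By (14),

$$\mathbb E\big[x^t(0)f_{\theta,t}\big]\le C_n\,\epsilon\,\big(qBK\gamma^2+K^3\gamma^4+q^K\big).$$

By (P2), the first term in the parentheses satisfies

$$qBK\gamma^2=\frac{\epsilon\gamma}{B}\cdot nB^2K\,N\gamma\le4n\eta^3\,\frac{\epsilon\gamma}{B}.$$

We choose $\eta$ so that $4nC_n\eta^3\le1/800$.

By (P2) and (P3), the other two terms sum to at most $K^3\delta^{4/3}+\delta^2$. By (P4) and $K\le C\ln(1/\delta)$, this is at most $\epsilon\gamma/(800\,C_nB)$ once $\delta_n$ is small enough. Adding the two contributions proves the lemma. ∎
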